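# Multi-Stage Sequential Hypothesis Testing Beyond the Union Bound: A Sharp Threshold for the Gaussian Armitage Test

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Armitage Test samples until one of $H$ hypotheses leads all others in log-likelihood by a threshold $\gamma$. Multi-stage elimination algorithms run it once per stage with $\gamma=\ln(H/\delta)$, which the union bound suggests for error probability $\delta$. We ask how much of the $\ln H$ term is needed.

Consider Gaussian vector samples with identity covariance and pairwise divergences in a fixed range $[\alpha,\beta]$, $\beta\ge2\alpha$. For large $\gamma$, we determine the worst-case error probability, over all mean vectors and true hypotheses, up to a factor polynomial in $\gamma$. The union bound has the right order while $\ln H\le\gamma/4$. Beyond that point, the error probability is $\ln H\cdot\exp(-\gamma/2-\gamma^2/(16\ln H))$, capped at a constant. Hence, for fixed $\delta\le1/2$, the required threshold is $(2+o(1))\ln\ln H$.

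A threshold of order $\ln\ln H$ also suffices for arbitrary distributions with uniformly bounded log-likelihood ratios and fixed separation. Both upper bounds extend to tests among cluster representatives, provided the true hypothesis is closer to its own representative by a margin. The action must be held fixed during the test, since adaptive actions can force a threshold of order $\ln H$.

## I. Introduction

Fault diagnosis, signal classification and decoding all ask a Decision-Maker (DM) to pick one explanation of its data from a list. When an explanation is a configuration of many components, the list is exponentially long. A reliability guarantee that costs the logarithm of its length can then dominate the detection delay.

Wald [1] solved the two-hypothesis sequential problem by sampling until the Log-Likelihood Ratio (LLR) leaves an interval. Armitage [2] ran such a test for every pair and stopped once a single hypothesis had won all of its contests. His test is asymptotically optimal for fixed $H$ as the error probability vanishes [3]. Chernoff [4] let the DM choose actions that shape the samples, and deterministic policies such as DGF [5] again stop on the gap between the two leading hypotheses.

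The usual guarantee for this stopping rule is a union bound. Each rival ever leads the true hypothesis by $\gamma$ with probability at most $e^{-\gamma}$, so the error probability is at most $(H-1)e^{-\gamma}$. Product structure allows better bounds [6]. For an arbitrary set of multi-stream configurations, however, the universal thresholds of Xing [7, Theorem IV.1] still add the logarithm of the number of alternatives, and he notes that they can be very conservative.

Vershinin, Cohen and Gurewitz [8], [9] use the Armitage Test as one stage of an elimination algorithm. The DM fixes an action, lets cluster representatives compete, and keeps the winner's cluster. The appendix of [8] ends by setting the union bound aside: a wrong winner must beat *every* contestant, and from this it concludes that a stage errs with probability at most $e^{-\gamma}$.

In this paper, we ask what the requirement to beat every contestant is actually worth. For vector samples the bound $e^{-\gamma}$ fails, but the observation behind it is worth a great deal. When rivals are numerous enough for one of them to overtake the truth, they also crowd each other, and a large lead is rare.

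We prove that, for Gaussian samples with divergences in a fixed range, the worst-case exponent changes form at $\ln H=\gamma/4$. Past this point the factor $H$ is replaced by $\ln H$, and the coefficient of $\gamma$ falls from $1$ to $1/2$. No structure is assumed on the mean vectors. We also give a short argument for arbitrary distributions with bounded LLRs, and show that adaptive actions within a stage restore the factor $H$.

The closest earlier results concern rank verification. Gutmann and Maymin [10] showed that comparing a winner with the runner-up needs no multiplicity correction; see also [11]. Sood [12] proved, for any Gaussian covariance, that a winner leading every rival by $z$ standard deviations is wrongly certified with probability at most $2Q(z)$, where $Q$ is the normal tail. These results concern one fixed sample size. Moreover, in the hardest instances below, the LLRs have standard deviation of order $\sqrt{\ln H}$ when errors occur. A bound in standard deviations therefore requires $\gamma$ of order $\sqrt{\ln H}$ even at a single time. In coding, comparing the two largest likelihoods is a known simplification of Forney's erasure rule, studied through random-coding exponents [13]. Our upper bounds hold for each hypothesis set and over all times.

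## II. System Model

### A. Notation

Logarithms are natural, and $h=\ln H$. The norm $\|\cdot\|$ is Euclidean, and $\varphi$ is the standard normal density. Under the action in use, $f_j$ is the sample density of hypothesis $H_j$, and $\mathcal D(i\|j)$ is the Kullback–Leibler Divergence (KLD) from $f_i$ to $f_j$.

### B. Model

There are $H\ge2$ hypotheses and a finite set $\mathcal A$ of actions. Given the true hypothesis and the actions, the samples are independent with known distributions. We assume:

- **(A1)** (Separation) Under every action, each nonzero KLD lies in $[\alpha,\beta]$, where $\alpha>0$.
- **(A2)** (Validity) Every two hypotheses have different distributions under some action.

Each result concerns one of two sample models:

- **(G)** Under each action, $f_j=\mathcal N(\theta_j,I_d)$ for some dimension $d$. Thus $\mathcal D(j\|l)=\|\theta_j-\theta_l\|^2/2$.
- **(B)** The distributions are arbitrary, subject to $|\ln(f_j/f_l)|\le B$ for all $j,l$.

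A fixed cycle of scalar Gaussian actions, inspected after each full cycle, is one action of type (G). Our upper bounds hold under each true hypothesis, and therefore under any prior.

## III. Sample Acquisition Policy

We use the policy of [8] and change only its threshold.

### A. Clusters and Representatives

For each action, the hypotheses are partitioned in advance into clusters. Identical distributions share a cluster, and every two hypotheses lie in different clusters under some action. *No clustering* means that only identical distributions are grouped.

In a stage, each cluster containing an alive hypothesis sends one such hypothesis as a *contestant*. Throughout, $H_i$ is true and $H_k$ represents its cluster. The other contestants are *rivals*. As in [8], put
$$\Delta\mathcal D_{ijk}=\mathcal D(i\|j)-\mathcal D(i\|k).$$
The stage has *margin* $\kappa>0$ if $\Delta\mathcal D_{ijk}\ge\kappa\,\mathcal D(k\|j)$ for every rival $j$.

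With no clustering, $\kappa=1$. Under (G), if $\|\theta_i-\theta_k\|\le\epsilon\|\theta_j-\theta_k\|$ for every rival and $\epsilon<1/2$, expanding the squares gives margin $1-2\epsilon$.

### B. Multi-Stage Algorithm

Let $L_{jl}(n)=\sum_{t\le n}\ln\big(f_j(X_t)/f_l(X_t)\big)$, summed over the samples of the current stage. Contestant $j$ *wins at time $n$* if $L_{jl}(n)\ge\gamma$ for every other contestant $l$.

**Algorithm 1** (Multi-stage test with threshold $\gamma$)

1. Declare all hypotheses alive.
2. While at least two are alive:
   1. Choose, by any rule, an action under which they meet at least two clusters.
   2. Choose the contestants and reset the LLRs.
   3. Apply the action until some contestant wins.
   4. Keep only the alive hypotheses in the winner's cluster.
3. Return the remaining hypothesis.

No action can be used twice, so there are at most $S=\min\{|\mathcal A|,H-1\}$ stages. Let $\mathcal W$ be the event that, if the sampling in a stage continued forever, some rival would win at some time. The stage can err only on $\mathcal W$.

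## IV. Analysis

Define
$$E(\gamma)=\begin{cases}\gamma-h, & \gamma\ge4h,\\[2pt] \dfrac\gamma2+\dfrac{\gamma^2}{16h}, & 0\le\gamma\le4h.\end{cases}$$
This function is continuous, vanishes at $0$, and has slope in $[1/2,1]$. The main result is the following.

**Theorem 1.** *Fix $\alpha>0$ and $\beta\ge2\alpha$. Let $p^*(H,\gamma)$ be the supremum of the error probability of one stage under (G). The supremum is over all dimensions, all sets of at most $H$ contestants with pairwise KLDs in $[\alpha,\beta]$, and all choices of the true hypothesis among them. There are $c,\gamma_0>0$, depending only on $\alpha$, such that for all $H\ge2$ and $\gamma\ge\gamma_0$,*
$$\min\Big\{\tfrac23,\;c\,\gamma^{-3}\,h\,e^{-E(\gamma)}\Big\}\;\le\;p^*(H,\gamma)\;\le\;5000\,\gamma^3\Big(1+\ln\tfrac\beta\alpha\Big)\,h\,e^{-E(\gamma)}.$$

*Proof.* Apply Lemma 1 below with $\kappa=1$, and Lemma 2. ∎

At $H=\lfloor e^{\gamma/4}\rfloor$ the error probability is $e^{-3\gamma/4+o(\gamma)}$, so a per-stage bound of $e^{-\gamma}$ is impossible. On the other hand, the union bound becomes vacuous near $H=e^\gamma$, while the error probability stays small until $H=\exp(e^{\gamma/2-o(\gamma)})$.

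The upper bound holds for clustered stages as well.

**Lemma 1.** *Consider a stage under (G) with at most $H$ contestants and margin $\kappa$. Let $\Lambda$ be the ratio of the largest to the smallest $\mathcal D(k\|j)$ over the rivals. If $\kappa\gamma\ge4$, then*
$$\mathbb P(\mathcal W)\le5000\,(\kappa\gamma)^3(1+\ln\Lambda)\,h\,e^{-E(\kappa\gamma)}.$$

*Proof Sketch.* The full proof is in Appendices A-A and A-B. Take $\kappa=1$. Late wins are handled by the union bound. For an early win of $j$, we remove from the sample path a small drift in the direction of $j$. This raises the likelihood of the path by about $e^{\gamma/2}$, and leaves $j$ a leader in a weaker sense. A potential argument shows that one path has only about $\ln H$ such leaders on average. This count replaces the factor $H$. ∎

**Lemma 2.** *Let $\sigma^2=2\alpha$. For $H\ge2$ and $\gamma\ge\gamma_0$, there is $1\le N\le H-1$ with the following property. Under (G), the stage with means $\theta_0=0$ and $\theta_j=\sigma e_j\in\mathbb R^N$, $1\le j\le N$, errs under $H_0$ with probability at least $\min\{2/3,\,c\gamma^{-3}he^{-E(\gamma)}\}$.*

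*Proof Sketch.* The full proof is in Appendix A-C. The rivals' LLRs are independent random walks. For large $H$, their maximum stays above the truth for about $8h/\sigma^2$ samples. Near the end of this period, the two highest walks are $\gamma$ apart with probability about $e^{-\gamma/2}$. This chance recurs, almost independently, about $h/\gamma^2$ times. ∎

The KLDs in Lemma 2 are $\alpha$ and $2\alpha$. Inverting Theorem 1 gives the threshold.

**Corollary 1 (Sharp Threshold).** *In the setting of Theorem 1, let $H\ge3$, $\delta\le1/2$ and $\ell=\ln(h/\delta)$. Let $\gamma^*$ be the infimum of all $\gamma_1$ such that $p^*(H,\gamma)\le\delta$ for every $\gamma\ge\gamma_1$. As $\ell\to\infty$,*
$$\gamma^*=\Gamma+O(\ln\ell),\qquad \Gamma=\begin{cases}\ell+h,& h\le\ell/3,\\ 4\big(\sqrt{h^2+h\ell}-h\big),& h\ge\ell/3,\end{cases}$$
*with constants depending only on $\alpha,\beta$. In particular, $\gamma^*=(2+o(1))\ln\ln H$ for fixed $\delta$ as $H\to\infty$.*

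*Proof.* We have $E(\Gamma)=\ell$, and the slope bounds give $\ell\le\Gamma\le2\ell$. At $\gamma=\Gamma+y$ with $y\ge0$, the upper bound of Theorem 1 is $O\big((2\ell+y)^3e^{-y/2}\big)\delta$. This is at most $\delta$ for all $y\ge C\ln\ell$, with $C$ a large constant. At $\gamma=\Gamma-C\ln\ell$, the lower bound is at least $\min\{2/3,\,c(2\ell)^{-3}\ell^{C/2}\delta\}>\delta$. ∎

We now turn to model (B). Call $\chi>0$ a *separation rate* of a stage if every rival $j$ has some $s_j>0$ with
$$\mathbb E\big[(f_j(X)/f_k(X))^{s_j}\,\big|\,H_i\big]\le e^{-\chi}.$$
If $\Delta=\min_j\Delta\mathcal D_{ijk}>0$, Hoeffding's lemma shows that $\chi=\Delta^2/(2B^2)$ qualifies. With no clustering, the smallest Chernoff information between the truth and a rival also qualifies.

**Theorem 2.** *Consider a stage under (B) with at most $H$ contestants and separation rate $\chi$. Put $m=\lceil\gamma/B\rceil-1$. At any fixed time, some rival wins with probability at most $e^{-m\chi}$, regardless of $H$. Furthermore,*
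$$\mathbb P(\mathcal W)\le(1+h/\chi)\,e^{-m\chi}.$$

*Proof.* Since $mB<\gamma$, no win occurs by time $m$. Fix $n>m$ and a rival $j$. Let $A_j$ be the event that $j$ wins at time $n$, and assume $\mathbb P(A_j)>0$. Following Marton's use of conditioned measures [14], let $\nu$ be the law of $(X_1,\dots,X_n)$ given $A_j$. Then $\mathcal D(\nu\|f_i^{\otimes n})=-\ln\mathbb P(A_j)$.

The event $A_j$ is invariant under permutations of the samples, so all one-sample marginals of $\nu$ equal some $\nu_1$. As $L_{jk}(n)\ge\gamma$ on $A_j$, we have $\mathbb E_{\nu_1}\ln(f_j/f_k)\ge0$. The Donsker–Varadhan inequality gives
$$\mathcal D(\nu_1\|f_i)\ge s_j\,\mathbb E_{\nu_1}\ln\frac{f_j}{f_k}-\ln\mathbb E\Big[\Big(\frac{f_j}{f_k}\Big)^{s_j}\,\Big|\,H_i\Big]\ge\chi .$$

Let $A_j'$ be the event that $j$ is the unique most likely contestant at time $n-m$. Deleting $m$ samples changes each LLR by less than $\gamma$, so $A_j\subseteq A'_j$. The marginal $\nu'$ of the first $n-m$ samples is thus carried by $A_j'$, and $\mathcal D(\nu'\|f_i^{\otimes(n-m)})\ge-\ln\mathbb P(A_j')$. The KLD to a product measure is superadditive, so
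$$-\ln\mathbb P(A_j)\ge-\ln\mathbb P(A'_j)+m\chi .$$
The events $A_j'$ are disjoint. Summing $\mathbb P(A_j)\le e^{-m\chi}\mathbb P(A_j')$ over $j$ proves the first claim.

Put $n_0=\lceil h/\chi\rceil$. The times $m<n<m+n_0$ contribute at most $(h/\chi)e^{-m\chi}$. The process $\exp(s_jL_{jk}(n)+n\chi)$ is a nonnegative supermartingale starting at $1$. If $j$ wins at a time $n\ge m+n_0$, this process reaches $He^{m\chi}$. By Ville's inequality and a union bound, these times contribute at most $e^{-m\chi}$. ∎

**Corollary 2.** *Let $H\ge3$ and $\delta\le1/2$. Algorithm 1 discards the true hypothesis with probability at most $\delta$ in each of the following cases.*

1. *Model (G) holds, every stage in which the truth is alive has margin $\kappa$, and $\kappa\gamma\ge2\ell_S+6\ln\ell_S+C$. Here $\ell_S=\ln\big(S(1+\ln\frac\beta\alpha)h/\delta\big)$ and $C$ is an absolute constant.*
2. *Model (B) holds, every such stage has separation rate $\chi$, and $\gamma\ge B+\frac B\chi\ln\big(S(1+h/\chi)/\delta\big)$.*

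*Proof.* Condition on the history before a stage. Lemma 1 with $E(x)\ge x/2$, or Theorem 2 with $m\ge\gamma/B-1$, bounds the stage's error probability by $\delta/S$. Sum over the stages. ∎

When $|\mathcal A|$ and the separation parameters are fixed, both thresholds are of order $\ln(\ln H/\delta)$. This relies on the action being fixed within a stage.

**Proposition 1.** *Let $\sigma^2=2\alpha$. Suppose action $j\in\{1,\dots,H-1\}$ returns $\mathcal N(\sigma,1)$ under $H_j$ and $\mathcal N(0,1)$ otherwise. Apply the Armitage stopping rule to the LLRs accumulated over all actions. For $\gamma\ge\gamma_0$, some deterministic adaptive action rule makes the error probability under $H_0$ at least $1-\exp(-c'(H-1)\gamma^{-3}e^{-\gamma})$, where $c'>0$ depends only on $\alpha$.*

*Proof.* For $j=1,2,\dots$ in turn, apply action $j$ until $L_{j0}$ leaves $(-\gamma,\gamma)$. Every other rival $l$ has $L_{l0}\le0$, so an exit at the top makes $j$ the winner. The truth wins only after all $H-1$ exits are at the bottom. The exits are independent. By Lemma 2 with $H=2$, each is at the top with probability at least $c'\gamma^{-3}e^{-\gamma}$. ∎

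With this action rule, error probability $\delta\le1/2$ requires $\gamma+3\ln\gamma\ge\ln(H/\delta)-O(1)$. Cycling through the same actions requires only the threshold of Corollary 1.

Finally, we relate the threshold to the detection delay.

**Proposition 2.** *Consider a stage under (G) with no clustering, and let $\tau$ be its length. Put $u_j=\theta_j-\theta_i$ and $V=\max_j\langle u_j,Z\rangle_+/\|u_j\|^2$, where $j$ ranges over the rivals and $Z\sim\mathcal N(0,I_d)$. Then*
$$\mathbb E[\tau]\le1+2\gamma/\alpha+16\,\mathbb E[V^2].$$
*If some rival has KLD $\alpha$ from the truth, the truth wins by time $\gamma/(2\alpha)$ with probability at most $e^{-\gamma/8}$.*

*Proof.* The noise summed over $n$ samples has the law of $\sqrt nZ$. The truth wins at time $n$ if $\sqrt n\,V\le n/2-\gamma/(2\alpha)$. For $n\ge2\gamma/\alpha$, this gives $\mathbb P(\tau>n)\le\mathbb P(16V^2>n)$. Summing over $n$ proves the first claim.

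For the second, by time $\gamma/(2\alpha)$ the LLR against that rival has mean at most $\gamma/2$ and variance at most $\gamma$. The Gaussian maximal inequality bounds the probability of reaching $\gamma$ by $\exp(-(\gamma/2)^2/(2\gamma))$. ∎

The lower bound of Theorem 1 concerns the worst true hypothesis. We do not determine the worst average error under a uniform prior, or the best dependence on $\beta/\alpha$.

## V. Numerical Results

We evaluate the proved bounds; no simulation is involved. Let the means form an arbitrary subset of $\{0,\sigma\}^d$, as for $d$ binary Gaussian streams with arbitrary prior constraints [7]. Then $H\le2^d$, $\Lambda\le d$, and we may take $\alpha=\sigma^2/2$. For $\delta=10^{-5}$ and up to $2^d$ hypotheses, the following thresholds are valid.

| $d$ | Union bound, $\ln(2^d/\delta)$ | Lemma 1 |
|---|---|---|
| $10^2$ | 81 | 69 |
| $10^3$ | 705 | 83 |
| $10^4$ | 6943 | 90 |

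The constants are not optimized, and they give no gain for small lists such as $H=16$ in [8].

In this family, $\langle u_j,Z\rangle/\|u_j\|^2$ is an average of terms $\pm Z_l/\sigma$, so $\mathbb E[V^2]=O(\ln d/\alpha)$. Lemma 1 and Proposition 2 therefore give error probability $\delta$ with $O(1+\ln(d/\delta)/\alpha)$ samples on average, for every subset. If $H=2^{\Omega(d)}$ and the true vector has a neighbor differing in one coordinate, the threshold $\ln(H/\delta)$ needs $\Omega(d/\alpha)$ samples.

## References

[1] A. Wald, "Sequential tests of statistical hypotheses," *Ann. Math. Statist.*, 1945.

[2] P. Armitage, "Sequential analysis with more than two alternative hypotheses, and its relation to discriminant function analysis," *J. Roy. Statist. Soc. B*, 1950.

[3] V. Dragalin, A. Tartakovsky, and V. Veeravalli, "Multihypothesis sequential probability ratio tests, Part I: Asymptotic optimality," *IEEE Trans. Inf. Theory*, 1999.

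[4] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, 1959.

[5] K. Cohen and Q. Zhao, "Active hypothesis testing for anomaly detection," *IEEE Trans. Inf. Theory*, 2015.

[6] Y. Song and G. Fellouris, "Asymptotically optimal, sequential, multiple testing procedures with prior information on the number of signals," *Electron. J. Statist.*, 2017.

[7] Y. Xing, "Sequential multiple testing with multiple hypotheses and prior information on the hypothesis configuration," arXiv:2606.00839, 2026.

[8] G. Vershinin, A. Cohen, and O. Gurewitz, "Multi-stage active sequential hypothesis testing with clustered hypotheses," arXiv:2501.11459, 2025.

[9] G. Vershinin, A. Cohen, and O. Gurewitz, "Iterative hypothesis pruning and distribution-based early labeling for sequential hypothesis testing," arXiv:2509.25908, 2025.

[10] S. Gutmann and Z. Maymin, "Is the selected population the best?" *Ann. Statist.*, 1987.

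[11] K. Hung and W. Fithian, "Rank verification for exponential families," *Ann. Statist.*, 2019.

[12] A. Sood, "Powerful rank verification for multivariate Gaussian data with any covariance structure," arXiv:2503.01065, 2025.

[13] N. Weinberger and N. Merhav, "Simplified erasure/list decoding," arXiv:1412.1964, 2014.

[14] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, 1986.

[15] L. Devroye, G. Lugosi, and G. Neu, "Prediction by random-walk perturbation," *COLT*, 2013.

[16] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Res. Logist. Quart.*, 1956.

## Appendix A: Miscellaneous Proofs

### A. Counting Leaders

Let $W$ be a standard Brownian motion in $\mathbb R^d$. Put $Y_j(t)=\langle u_j,W_t\rangle-b_jt$, where $u_0=0$ and $b_0=0$.

Leader changes among independent random walks were counted in [15]. Here the walks are correlated, and a counted index need not be the true leader. We handle this with a penalized mixture, updated by Frank–Wolfe steps [16].

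**Lemma 3.** *Let $G$ be a set of fewer than $H$ nonzero indices with $\|u_j\|^2\le\rho$ and $b_j\ge0$. Let $g\ge1$ and $T>0$. Call $j\in G$ marked at time $t$ if*
$$Y_j(t)-Y_l(t)\ge1+\frac g\rho\langle u_j,u_l\rangle\quad\text{for all }l\in(G\cup\{0\})\setminus\{j\}.\tag{1}$$
*The number $K$ of indices marked at some time in $[T/2,T]$ satisfies $\mathbb E[K]\le48\,g\sqrt{\rho Th}$.*

*Proof.* Maintain a probability vector $\mu$ on $G\cup\{0\}$, initially the point mass at $0$. When $j$ is first marked in $[T/2,T]$, replace $\mu$ by $(1-\eta)\mu+\eta\mathbf 1_j$, where $\eta=1/(4g)$ and $\mathbf 1_j$ is the point mass at $j$. Process simultaneous marks in index order. Write $\bar u=\sum_l\mu_lu_l$ and $\bar b=\sum_l\mu_lb_l$, and define
$$\Phi=\sum_l\mu_lY_l(t)-\frac g{2\rho}\|\bar u\|^2 .$$

Just before $j$ is processed, $\mu_j=0$, so (1) can be averaged over $l\sim\mu$. Since $\|u_j-\bar u\|^2\le4\rho$, the update raises $\Phi$ by at least
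$$\eta\Big(1+\frac g\rho\langle u_j,\bar u\rangle\Big)-\frac{g\eta}\rho\langle\bar u,u_j-\bar u\rangle-2g\eta^2\;\ge\;\eta-2g\eta^2=\frac1{8g}.$$
Initially $\Phi=0$, and between updates $d\Phi=\langle\bar u,dW\rangle-\bar b\,dt$. Hence
$$\frac K{8g}\le\Phi(T)-\int_{T/2}^T\langle\bar u,dW\rangle+\int_{T/2}^T\bar b\,dt.$$

Let $M=\max_{l\in G\cup\{0\}}\sup_{t\le T}\langle u_l,W_t\rangle$. Then $\Phi(T)\le M$. By (1) with $l=0$, a marked $j$ has $Y_j(t)>0$ at some $t\ge T/2$, so $b_j\le2M/T$. The last integral is therefore at most $M$. The updates occur at stopping times and $\bar u$ is bounded, so the stochastic integral has mean zero. Thus $\mathbb E[K]\le16g\,\mathbb E[M]$.

Finally, $\mathbb P(M>x)\le He^{-x^2/(2\rho T)}$. Integrating gives
$$\mathbb E[M]\le\sqrt{\rho T}\big(\sqrt{2h}+\sqrt{\pi/2}\big)\le3\sqrt{\rho Th},$$
where we used $h\ge\ln2$. ∎

### B. Proof of Lemma 1

Relabel $k$ as $0$, and embed the summed noise in a Brownian motion $W$. For each rival, put $u_j=\kappa(\theta_j-\theta_k)$ and $b_j=\kappa\Delta\mathcal D_{ijk}$. Then $\kappa L_{jk}(n)=Y_j(n)$, and the margin condition reads $b_j\ge\|u_j\|^2/2$.

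From now on, write $\gamma$ for $\kappa\gamma\ge4$. Let $\tau_j$ be the first real time at which $Y_j-Y_l\ge\gamma$ for every other contestant $l$. It suffices to bound the probability that some rival has $\tau_j<\infty$.

For $s\in(0,1]$, the process
$$\exp\big(sY_j(t)+s(1-s)\|u_j\|^2t/2\big)\tag{2}$$
is a nonnegative supermartingale starting at $1$. If $\gamma\ge4h$, Ville's inequality with $s=1$ gives the bound $He^{-\gamma}=e^{-E(\gamma)}$, which suffices. Assume henceforth that $\gamma<4h$.

*Late wins.* Take $s=\frac12+\frac\gamma{8h}$. If $8h\le\|u_j\|^2\tau_j<\infty$, then (2) reaches
$$\exp\big(s\gamma+4hs(1-s)\big)=He^{E(\gamma)}.$$
All such wins together have probability at most $e^{-E(\gamma)}$.

*Groups and windows.* Put $r=1+1/\gamma\le5/4$. Partition the rivals into groups of the form $G=\{j:\rho/r<\|u_j\|^2\le\rho\}$. The number of groups needed is at most
$$1+\frac{\ln\Lambda}{\ln r}\le\frac54\gamma(1+\ln\Lambda).$$
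Within a group, the remaining wins occur before time $8hr/\rho$. Cover these times by the windows $I=(T/r,T]$ for which $v:=\rho T$ takes the values $8hr^{1-q}$, $q=0,1,2,\dots$

*Change of measure.* Fix a group, a window and $j\in G$. Put $g=\gamma-2$ and $\lambda=g/v$. Let $\tilde{\mathbb P}_j$ be the measure under which $\tilde W_t=W_t-\lambda u_jt$ is a standard Brownian motion on $[0,T]$. By the Cameron–Martin formula and optional stopping,
$$\mathbb P(\tau_j\in I)=\tilde{\mathbb E}_j\Big[\exp\Big(-\lambda\langle u_j,W_{\tau_j}\rangle+\frac{\lambda^2w}2\Big);\ \tau_j\in I\Big],\qquad w=\|u_j\|^2\tau_j .$$
On $\{\tau_j\in I\}$ we have $v/r^2\le w\le v$. Also $\langle u_j,W_{\tau_j}\rangle\ge\gamma+w/2$, because $j$ leads contestant $0$ by $\gamma$. The exponent is therefore at most
$$-\frac{g\gamma}v-\frac g{2r^2}+\frac{g^2}{2v}=-\frac g{2r^2}-\frac{\gamma^2-4}{2v}.$$
Now $g/r^2\ge(\gamma-2)(1-2/\gamma)\ge\gamma-4$. Using $v\le8hr$ and $4\le\gamma<4h$,
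$$\frac{\gamma^2-4}{2v}\ge\frac{\gamma^2-\gamma-4}{16h}\ge\frac{\gamma^2}{16h}-\frac12 .$$
Since $e^{5/2}<13$, we obtain
$$\mathbb P(\tau_j\in I)\le13\,e^{-E(\gamma)}\,\tilde{\mathbb P}_j(\tau_j\in I).\tag{3}$$

*Reduction to marks.* Let $\tilde Y_l$ be $Y_l$ with $W$ replaced by $\tilde W$, so that $Y_l(t)=\tilde Y_l(t)+\lambda t\langle u_j,u_l\rangle$. At $t=\tau_j\in I$, every $l\in G\cup\{0\}$ other than $j$ satisfies
$$\tilde Y_j(t)-\tilde Y_l(t)\ge\gamma-\lambda t\|u_j\|^2+\lambda t\langle u_j,u_l\rangle\ge1+\frac g\rho\langle u_j,u_l\rangle .$$
The last step uses $\lambda t\|u_j\|^2\le g$, $\lambda T=g/\rho$, and $\lambda(T-t)|\langle u_j,u_l\rangle|\le g/(\gamma+1)\le1$.

Thus $j$ is marked for the path $\tilde W$ at a time in $[T/2,T]$. The law of $\tilde W$ under $\tilde{\mathbb P}_j$ is standard for every $j$. Hence (3) and Lemma 3 give
$$\sum_{j\in G}\mathbb P(\tau_j\in I)\le13\,e^{-E(\gamma)}\cdot48\,g\sqrt{vh}.$$

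*Summation.* Over the windows of one group,
$$\sum\sqrt v=\frac{\sqrt{8hr}}{1-r^{-1/2}}\le2(\gamma+1)\sqrt{10h}.$$
As $g(\gamma+1)\le\gamma^2$, each group contributes at most $13\cdot304\,\gamma^2he^{-E(\gamma)}$. All groups together contribute at most $4940\,\gamma^3(1+\ln\Lambda)he^{-E(\gamma)}$. Adding the late wins completes the proof. ∎

### C. Proof of Lemma 2

Here $\gamma$ is large in terms of $\alpha$. The constant $c>0$ depends only on $\alpha$ and may change from line to line. We use the standard bounds
$$Q(y)\le\tfrac12e^{-y^2/2},\qquad y\le\frac{\varphi(y)}{Q(y)}\le y+\frac1y\qquad(y>0).\tag{4}$$
Under $H_0$, the processes $Y_j(n)=L_{j0}(n)=\sigma\sqrt n\,Z_j(n)-\sigma^2n/2$ are independent Gaussian random walks, and each $Z_j(n)$ is standard normal.

*Case 1: $h\le\gamma^2$.* Take $N=H-1$, $h'=\max\{h,\gamma/4\}$, $n=\lceil8h'/\sigma^2\rceil$ and $v=\sigma^2n$. Then $8h'\le v\le8h'+\sigma^2\le9\gamma^2$. For each rival $j$, consider the event that

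- $Y_j(n)\ge\gamma$,
- $Y_j$ stays above $-\gamma$ up to time $n$, and
- $Y_l(n)\le0$ for all other rivals $l$.

These $N$ events are disjoint. On each of them the truth cannot win by time $n$, while $j$ wins at time $n$, so the stage errs.

The first condition has probability $Q(z)$, where $z=\gamma/\sqrt v+\sqrt v/2\in[1,2\gamma]$. By (4),
$$Q(z)\ge\frac c\gamma\exp\Big(-\frac\gamma2-\frac{\gamma^2}{16h'}-h'\Big).$$
Given $Y_j(n)=y\ge\gamma$, the interpolating Brownian bridge hits $-\gamma$ with probability $e^{-2\gamma(\gamma+y)/v}\le e^{-4/9}$. The third condition is independent of $Y_j$, and fails with probability at most $HQ(\sqrt v/2)\le1/2$. The error probability is therefore at least
$$cH\,Q(z)\ge c\gamma^{-1}e^{-E(\gamma)}\ge c\gamma^{-3}he^{-E(\gamma)}.$$

*Case 2: $h>\gamma^2$.* Take $N=\min\{H-1,\lfloor\exp(e^\gamma)\rfloor\}$, so that $\gamma^2-1\le\ln N\le e^\gamma$. Define $x$ by $Q(x)=1/N$. Then $\ln N\le x^2\le2\ln N$.

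Put $T=4x^2/\sigma^2$ and $m=\lceil64\gamma/\sigma^2\rceil$. Choose a set $\mathcal T$ of integers in $[(1-1/\gamma)T,\,T]$, spaced $m$ apart, with
$$|\mathcal T|\ge\frac T{2\gamma m}\ge c\gamma^{-2}\ln N.$$

For $n\in\mathcal T$, let $\varepsilon_n=\gamma/(\sigma\sqrt n)$. Then $\varepsilon_n\le(\gamma+1)/(2x)\le1$. Let $A_n$ be the event that one rival has $Z_j(n)\ge x+\varepsilon_n$ and all other rivals have $Z_l(n)\le x$. That rival leads the others by $\gamma$. Since $\sigma\sqrt n\le2x$, it also leads the truth by $\gamma$, so it wins at time $n$.

Put $q_n=Q(x+\varepsilon_n)$. By (4), $Nq_n\ge\exp(-\varepsilon_n(x+\varepsilon_n+1/x))\ge ce^{-\gamma/2}$. Therefore
$$\mathbb P(A_n)=Nq_n(1-1/N)^{N-1}\ge ce^{-\gamma/2}.\tag{5}$$

For $s<n$ in $\mathcal T$, the correlation $\varrho=\sqrt{s/n}$ of $Z_j(s)$ and $Z_j(n)$ satisfies $1-\varrho\ge m/(2T)$. Let $\omega$ be the probability that both exceed $x$. Bounding $\omega$ by the tail of their sum and using (4),
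$$\omega\le Q\Big(x\sqrt{\tfrac2{1+\varrho}}\Big)\le\frac1N\exp\Big(-\frac{x^2(1-\varrho)}4\Big)\le\frac1N e^{-\sigma^2m/32}\le\frac{e^{-2\gamma}}N.$$
Splitting according to whether the same rival leads at both times gives
$$\mathbb P(A_s\cap A_n)\le N\omega+N^2q_sq_n\Big(1-\frac2N+\omega\Big)^{N-2}.$$
The second term is $(1+o(1))\mathbb P(A_s)\mathbb P(A_n)$ as $\gamma\to\infty$. By (5), the first is $O(e^{-\gamma})\,\mathbb P(A_s)\mathbb P(A_n)$. Thus $\mathbb P(A_s\cap A_n)\le\frac98\mathbb P(A_s)\mathbb P(A_n)$.

Let $U=\sum_{n\in\mathcal T}\mathbb P(A_n)\ge c\gamma^{-2}e^{-\gamma/2}\ln N$. The second-moment inequality gives
$$\mathbb P\Big(\bigcup_{n\in\mathcal T}A_n\Big)\ge\frac U{1+9U/8}\ge\min\Big\{\frac45,\frac U{10}\Big\}.$$

It remains to exclude an earlier win of the truth. For $1\le n\le T$, (4) gives
$$\mathbb P(Y_j(n)>-\gamma)\ge Q\Big(x-\frac\gamma{2x}\Big)\ge\frac{e^{(\gamma-1)/2}}N.$$
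The truth therefore wins by time $T$ with probability at most $T\exp(-e^{(\gamma-1)/2})$. Since $T\le8e^\gamma/\sigma^2$, this is $o(e^{-\gamma/2})$, and so it is negligible against both $U$ and $1$.

The stage thus errs with probability at least $\min\{2/3,\,U/20\}$. If $N=H-1$, then $U\ge c\gamma^{-2}he^{-\gamma/2}\ge c\gamma^{-3}he^{-E(\gamma)}$. Otherwise $U\ge c\gamma^{-2}e^{\gamma/2}$, and the minimum equals $2/3$. ∎
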